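# Exact Finite-Dimensional Separation and Lie Groups: A Converse Theorem for Analytic Systems with Sampled Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, one finite-dimensional observer, designed without knowledge of the cost, retains everything an optimal controller needs. This paper asks which non-linear systems share this property. We consider complete, real-analytic, observable systems with sampled outputs and no measured subsystem, that is, no function of the output with closed dynamics of its own. Neither symmetry nor controllability is assumed. We prove that the information carried by a noise-free sample and the subsequent inputs can be stored continuously in finitely many variables if and only if the dynamics are induced by an invariant system on a Lie group. For accessible systems with a measured subsystem, the same property forces, near generic points, a cascade in which a measured subsystem drives a Lie group system. The obstruction persists under Gaussian sensor noise and small process noise. The theory is applied to systems without dual effect, to a wheeled robot, and to Euler–Poincaré equations.

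## 1. Introduction

The separation principle of linear control has two forms. In the first, a stable observer and a stable feedback give a stable loop. In the second, a finite-dimensional observer chosen once and for all loses nothing: whatever the cost and the past inputs, an optimal decision can be read from its state (Witsenhausen, 1971; Bertsekas and Rhodes, 1973).

The first form extends to several classes of non-linear systems (see e.g. Atassi and Khalil, 1999). Bonnabel, Martin, Rouchon and Salaün (2010) established it locally, around permanent trajectories, for invariant systems on Lie groups and for a class of mechanical systems whose measured velocity drives an invariant system. Much more of the linear theory has since been carried over to groups (Barrau and Bonnabel, 2017, 2019; Liu and Shen, 2025). In all this work the group is an assumption. Here we show that, for the second form of the principle and for analytic systems with sampled outputs, the group is a consequence.

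The closest converse result we know is due to van Goor and Mahony (2025). They prove that a controllable system has a synchronous model if and only if it comes from a Lie group action. Such a model is a smooth system that reproduces the entire flow of the plant. We assume only a continuous summary that determines where the flow has carried one level set of the output. In stochastic filtering and control, Lie algebraic criteria for finite-dimensionality go back to Brockett and Clark (1980); see also Charalambous (1998) and, without process noise, Lévine and Pignié (1986). Those criteria use the linear equation for the unnormalized conditional density, whereas we work with sets.

In Section 2, we define exact separation. In Section 3, we prove the main result: a complete, analytic, observable system with no measured subsystem separates exactly in finite dimension if and only if it comes from a Lie group action. We also obtain a local cascade form for accessible systems with a measured subsystem, and an obstruction for small process noise. The key step propagates jets along chains of states that a sample cannot tell apart. This idea is borrowed from the Segre set method of CR geometry (Baouendi, Ebenfelt and Rothschild, 1998), which Merker (2008) developed for families of solutions of differential equations. Related finiteness theorems are in Kruglikov (2010) and Doubrov and Zelenko (2013).

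In Section 4, we characterize, under the hypotheses of the main result, the noise-free systems in which the control has no dual effect. For a single output, under strong accessibility, there are only two local normal forms at generic points. One is affine in the state and the other lives on $SL(2,\mathbb R)$. In Section 5, we show that an unknown steering offset destroys exact separation for a wheeled robot with sonar landmarks. In Section 6, we consider fully-actuated Euler–Poincaré systems with no external force other than the control. When they are observable from their position, they separate exactly only on abelian groups.

## 2. The separation principle with sampled outputs

Consider the system
$$\dot x=f_u(x),\qquad y=h(x),\tag{1}$$
on a connected real-analytic manifold $\mathcal X$ of dimension $n$. The input set $\mathcal U\subset\mathbb R^m$ contains $0$ and at least one other point. Throughout the paper, $h:\mathcal X\to\mathbb R^p$ is analytic, each vector field $f_u$ is analytic and complete, and inputs are piecewise constant. Vector fields act on functions as derivations, and $\mathfrak L$ is the Lie algebra generated by the $f_u$.

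For a *word* $w=(u_1,\dots,u_N)$ and durations $\tau\in\mathbb R^N$ of any sign, set
$$\Phi^w_\tau=e^{\tau_Nf_{u_N}}\circ\dots\circ e^{\tau_1f_{u_1}}.$$
These maps are analytic in $(\tau,x)$ and form a group $\Gamma$. An input $u$ is a word with positive durations, and we then write $\Phi^u$.

### 2.1 Exact statistics

Fix $T>0$. The output $y$ is sampled at time $0$, and an input $u$ is applied on $[0,T]$. All that is known about $x(T)$ is that it lies in the closed set
$$S(u,y)=\Phi^u\bigl(h^{-1}(y)\bigr).$$
For the linear system $\dot x=Ax+Bu$, $y=Cx$, this set is determined by $y$ and $\int_0^Te^{(T-t)A}Bu\,dt$, however complicated $u$ is.

**Definition 1.** A *statistic of dimension $d$* is a map $(u,y)\mapsto\zeta(u,y)\in\mathbb R^d$ which, for each word, is jointly continuous in the durations and $y$. It is *exact* if, for $y\in h(\mathcal X)$, the set $S(u,y)$ is a function of $\zeta(u,y)$.

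The state of any finite-dimensional observer that depends continuously on its data is a statistic. This includes observers on manifolds, by Whitney's embedding theorem. We do not require $\zeta$ to be recursive, and we assume no regularity of the map $\zeta\mapsto S$.

Exactness is precisely what separation demands. Given a bounded continuous cost $L$ on $\mathcal X\times\mathcal U$, call a decision $v\in\mathcal U$ at time $T$ *optimal* if it minimizes $\sup_{x\in S(u,y)}L(x,v)$.

**Lemma 1.** *A statistic is exact if and only if, for every $L$, the set of optimal decisions depends on $(u,y)$ only through $\zeta(u,y)$.*

*Proof.* The direct implication is clear. Suppose two data give the same $\zeta$ but different sets $S$ and $S'$, say with $x_1\in S\setminus S'$. Choose a continuous $\chi:\mathcal X\to[-1,1]$ with $\chi(x_1)=1$ and $\chi=-1$ on $S'$. For $L(x,v)=\chi(x)/(1+|v|)$, the only optimal decision for $S'$ is $v=0$, and it is not optimal for $S$. ∎

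Notice that the observer must work after every past input, as the linear one does, since it is designed independently of the controller.

### 2.2 Systems on Lie groups

**Definition 2.** The system (1) is a *Lie system* if a connected Lie group $G$ acts on $\mathcal X$ and each $f_u$ is the infinitesimal generator of an element $b(u)$ of its Lie algebra.

The trajectories are then $x(t)=\gamma(t)x(0)$, where $\gamma$ solves the invariant system
$$\dot\gamma=b(u)\gamma,\qquad\gamma(0)=e.\tag{2}$$
Examples are the left- or right-invariant systems with invariant inputs, and the group-affine systems. By a theorem of Palais (1957, Ch. IV), if complete vector fields generate a finite-dimensional Lie algebra, their flows generate a Lie transformation group with that algebra. Hence (1) is a Lie system if and only if $\dim\mathfrak L<\infty$, and one may then take $G=\Gamma$.

For a Lie system, $(\gamma(T),y)$ is an exact statistic. More generally, for $K$ samples $y_j$ at times $t_j$, start a copy $\gamma_j$ of (2) at each $t_j$. The set of possible states is then
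$$\bigcap_{t_j\le t}\gamma_j(t)\,h^{-1}(y_j),$$
so there is an exact recursive observer on $(G\times\mathbb R^p)^K$.

There is a second source of exact statistics. If the whole state is measured, a copy of the plant is exact, whatever the dynamics. The two sources combine in the cascade
$$\dot z=F(z,u),\qquad\dot\xi=\sum_jb_j(z,u)X_j(\xi),\tag{3}$$
where $z$ is part of the output and the $X_j$ are generators of a Lie group action. Integrating the first equation, together with (2) driven by $b(z,u)$, gives the exact statistic $(z(T),\gamma(T),y)$. Similar cascades are derived from an assumed symmetry by Welde, Link and van Goor (2026).

## 3. A converse separation principle

**Definition 3.** The system is *observable* if at some point the differentials of the components of the maps $h\circ\Psi$, $\Psi\in\Gamma$, span the cotangent space. It is *accessible* if $\mathfrak L$ spans the tangent space at some point.

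By analyticity, each condition then holds on a dense open set. The first is the usual rank condition on the iterated Lie derivatives of $h$.

**Definition 4.** A *measured subsystem* is an analytic submersion $z:O\to\mathbb R^q$, with $q\ge1$ and $O\subset\mathcal X$ open and non-empty, such that on $O$ the map $z$ is a function of $h$ and each $f_uz$ is a function of $z$.

**Theorem 1.** *Let (1) be observable with no measured subsystem, and let $T>0$. There is an exact statistic of finite dimension if and only if (1) is a Lie system.*

**Theorem 2.** *Let (1) be observable and accessible, with an exact statistic of finite dimension. Near each point of a dense open set there are analytic coordinates $(z,\xi)$ in which (1) has the form (3). Here $z$ is a function of the output, and the $X_j$ span a finite-dimensional Lie algebra. Either block may be absent.*

The proofs have three steps. A topological argument shows that the sets $S(u,y)$ form, locally, a finite-dimensional analytic family. The elements of $\mathfrak L$ are symmetries of this family. Finally, a symmetry is determined by finitely many Taylor coefficients.

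### 3.1 Counting the sets of possible states

Assume (1) is observable. Let $r$ be the maximal rank of $dh$. If $r=n$, the whole state is a measured subsystem near generic points, and there is nothing to prove. So let $r<n$.

Take any point where $dh$ has rank $r$ and the observability condition holds. Choose an arbitrarily small chart $x=(x',x'')\in\mathbb R^{n-r}\times\mathbb R^r$, centered at this point, on which both properties persist and $h(x)=\iota(x'')$ with $\iota$ injective. After rescaling, the chart contains the closure of $\mathcal B=\{|x'|<1,\ |x''|<1\}$.

For a word $w$, consider the open set of parameters $a=(\tau,c)\in\mathbb R^N\times\mathbb R^r$ such that $|c|<1/4$, and $(\Phi^w_\tau)^{-1}$ maps $\overline{\mathcal B}$ into the chart and is at $C^1$ distance less than $1/4$ from the identity on $\overline{\mathcal B}$. Let $\mathcal A_w$ be the connected component of $0$ in this set. For $a\in\mathcal A_w$, put
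$$S_a=\Phi^w_\tau\bigl(h^{-1}(\iota(c))\bigr).$$
In $\mathcal B$, this set has the equation $\bigl((\Phi_\tau^w)^{-1}x\bigr)''=c$. By the contraction principle and the implicit function theorem, it is a graph
$$x''=\varphi^w(x',a),\qquad|x'|<1,$$
with $\varphi^w$ analytic and $\partial_c\varphi^w$ invertible.

Let $\delta_w(a)$ be the dimension of the span of the functions $\partial_{a_j}\varphi^w(\cdot,a)$. It is the rank of the matrix of their Taylor coefficients at $x'=0$. The minors of this matrix are analytic in $a$, so $\delta_w$ takes its maximal value on a dense open subset of $\mathcal A_w$. Set
$$\delta=\sup_w\,\max_a\,\delta_w(a).$$

**Lemma 2.** *Suppose $\delta=\infty$. For every $D$ there are a word and a continuous family of data $(u_s,y_s)$ with that word, indexed by the unit sphere $\mathbb S^D$, such that*
$$S(u_s,y_s)\ne S(u_{-s},y_{-s})\quad\text{for all }s.$$
*Consequently there is no exact statistic of finite dimension.*

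*Proof.* Choose $w$ and $a$ with $\delta_w(a)\ge D+2$. By density we may assume that all $\tau_i>0$ and $\sum\tau_i<T$. On the hyperplane through $a$ where $\sum\tau_i$ is constant, the rank is at least $D+1$. By the inverse function theorem, this hyperplane contains a closed $(D+1)$-ball on which $D+1$ of the Taylor coefficients of $\varphi^w$ are coordinates. On this ball the sets $S_a$ are pairwise distinct.

Extend the inputs to $[0,T]$ by the value $0$. This applies one and the same diffeomorphism to all the $S_a$. The boundary of the ball gives the required family.

The Borsuk–Ulam theorem states that a continuous map $\mathbb S^D\to\mathbb R^D$ takes the same value at some pair of antipodal points. Applied to $s\mapsto\zeta(u_s,y_s)$, it rules out an exact statistic of dimension $D$. ∎

### 3.2 The dynamics act by symmetries

Assume now that $\delta<\infty$, and fix $w$ and $a^*$ with $\delta_w(a^*)=\delta$. Select $\delta$ coordinates of $a$, including all those of $c$, for which the functions $\partial_{a_j}\varphi^w(\cdot,a^*)$ are independent. Freeze the other coordinates. From now on $a$ ranges over a small ball $\mathcal P\subset\mathbb R^\delta$ around $a^*$, and $\varphi=\varphi^w$. For some integer $m_1$,
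$$\bigl(\partial^\alpha_{x'}\partial_a\varphi(x',a)\bigr)_{|\alpha|\le m_1}\ \text{ has rank }\delta\quad\text{for }a\in\mathcal P\text{ and }x'\text{ near }0.\tag{4}$$

Introduce the incidence manifold
$$\mathcal I=\{(x,a)\in\mathcal B\times\mathcal P:\ x''=\varphi(x',a)\}.$$
Its projection to $\mathcal P$ is a submersion. So is its projection to $\mathcal B$, because $\partial_c\varphi$ is invertible. Let $\mathcal E$ be the foliation of $\mathcal I$ by the sets $x=\text{const}$, and $\mathcal F$ the foliation by the sets $a=\text{const}$. At $(x,a)\in\mathcal I$, the tangent space $T_xS_a$ is the kernel of the $r\times n$ matrix
$$\omega=\bigl(-\partial_{x'}\varphi\quad I_r\bigr).$$

Call a local analytic vector field $X(x)$ a *symmetry* if there is a local analytic vector field $\tilde X(a)$ such that the lift $(X,\tilde X)$ is tangent to $\mathcal I$. This reads
$$\omega\,X(x)=\partial_a\varphi\;\tilde X(a)\quad\text{on }\mathcal I.\tag{5}$$
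Symmetries are stable under linear combinations and brackets. The flows of their lifts preserve $\mathcal E$ and $\mathcal F$, and carry lifts to lifts.

**Lemma 3.** *Every element of $\mathfrak L$ is a symmetry.*

*Proof.* It suffices to treat $f_u$. Append $u$ to the word $w$. The parameters in $\mathcal A_w$, completed by a last duration equal to $0$, belong to $\mathcal A_{wu}$. At such a point, the derivative of $\varphi^{wu}$ with respect to the last duration is $\omega f_u$, evaluated on the graph.

Since $\delta$ is maximal, for each $a\in\mathcal P$ this function of $x'$ is a linear combination of the $\delta$ functions $\partial_{a_j}\varphi(\cdot,a)$. This is (5). The coefficients $\tilde X(a)$ are analytic by (4). ∎

We will use the following consequence twice. Let $i=(x,a)\in\mathcal I$, and let $\tau$ be the durations of $a$. For any word $w'$, set
$$\Psi_\sigma=\bigl(\Phi^{w'}_\sigma\circ\Phi^w_\tau\bigr)^{-1}.$$
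For small $\sigma$, the point $(\Phi_\sigma^{w'})^{-1}(x)$ lies on a graph whose parameter $(\tau,c_\sigma)$ is close to $a$. By Lemma 3, $\Phi_\sigma^{w'}$ carries a piece of this graph onto a piece of a graph of the family through $x$. Hence
$$\ker d(h\circ\Psi_\sigma)(x)=\ker\omega(i_\sigma)\quad\text{for small }\sigma,\tag{6}$$
where $i_\sigma\in\mathcal I$ lies over $x$ and tends to $i$ as $\sigma\to0$. Moreover, every element of $\Gamma$ equals $\Psi_\sigma$ for some $w'$ and some $\sigma$, not necessarily small.

### 3.3 Rigidity of symmetries

Consider the Lie algebra generated by the local vector fields on $\mathcal I$ tangent to $\mathcal E$ or to $\mathcal F$. Choose $i_0=(x_0,a_0)\in\mathcal I$ near which (4) holds and this algebra has constant rank $\ell$. By the Frobenius theorem, its leaves near $i_0$ are the level sets of an analytic submersion $z$ into $\mathbb R^q$, where $q=\dim\mathcal I-\ell\ge0$. Since $z$ is constant along $\mathcal E$, it is a function of $x$ alone.

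**Lemma 4.** *If $q\ge1$, then $z$ is a measured subsystem near $x_0$.*

*Proof.* The lift of $f_u$ preserves $\mathcal E$ and $\mathcal F$, hence the distribution they generate. So $f_uz$ is a function of $z$.

Since $z$ is constant along $\mathcal F$, its differential vanishes on $\ker\omega$ at all points near $i_0$. Fix such a point $(x,a)$. By (6), the map $(z,h\circ\Psi_\sigma)$ has rank $r$ at $x$ for small $\sigma$. By analyticity, its rank at $x$ is at most $r$ for all $\sigma$. Taking $\Psi_\sigma=\mathrm{id}$ shows that $dz(x)$ vanishes on $\ker dh(x)$. Thus $z$ depends only on $x''$, and is a function of $h$. ∎

Let $\Lambda\subset\mathcal X$ be the local level set of $z$ through $x_0$. If $q=0$, it is a neighborhood of $x_0$.

**Lemma 5.** *There is an integer $M$ such that every symmetry defined near $i_0$ whose $M$-jet vanishes at $x_0$ vanishes on $\Lambda$ near $x_0$.*

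*Proof.* Regard $X$ and $\tilde X$ as vector-valued functions on $\mathcal I$. This does not change their orders of vanishing, since both projections are submersions. The function $X$ is constant along $\mathcal E$, and $\tilde X$ is constant along $\mathcal F$.

Differentiate (5) along $\mathcal F$ up to order $m_1$. By (4), $\tilde X$ is a linear combination, with analytic coefficients, of derivatives of $X$ of order at most $m_1$. So at every point near $i_0$,
$$\operatorname{ord}\tilde X\ge\operatorname{ord}X-m_1.\tag{7}$$

Next, let $v\in\mathbb R^n$ be annihilated at $i_0$ by $\omega$ and by all its derivatives along $\mathcal E$. Then $\omega v=0$ on the leaf of $\mathcal E$ near $i_0$. By (6), $d(h\circ\Psi_\sigma)(x_0)v=0$ for small $\sigma$, hence for all $\sigma$. Observability gives $v=0$.

There is therefore an integer $m_2$ such that the derivatives of $\omega$ along $\mathcal E$ of order at most $m_2$ have no common kernel near $i_0$. Differentiating (5) along $\mathcal E$ and solving for $X$, we obtain
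$$\operatorname{ord}X\ge\operatorname{ord}\tilde X-m_2.\tag{8}$$

Moving along a leaf of $\mathcal E$ does not change $\operatorname{ord}X$. Moving along a leaf of $\mathcal F$ does not change $\operatorname{ord}\tilde X$, so by (7) and (8) it lowers $\operatorname{ord}X$ by at most $m_1+m_2$.

We now use Krener's (1974) form of Chow's theorem. For a bracket-generating family on an $\ell$-dimensional manifold, the points reached from a given point by $\ell$ arcs of integral curves, inside any given neighborhood, form a set with non-empty interior. Apply it to the level set of $z$ through $i_0$ in $\mathcal I$, and take
$$M=\ell(m_1+m_2).$$
If $\operatorname{ord}X>M$ at $i_0$, then $X$ vanishes at all the points reached. Their projection contains open subsets of $\Lambda$ arbitrarily close to $x_0$. The claim follows by analyticity. ∎

### 3.4 Proof of the two theorems

*Proof of Theorem 1.* Sufficiency was shown in Section 2.2. Conversely, an exact statistic gives $\delta<\infty$ by Lemma 2. Lemma 4 then gives $q=0$. By Lemmas 3 and 5, an element of $\mathfrak L$ with zero $M$-jet at $x_0$ vanishes near $x_0$, hence on all of $\mathcal X$. Thus $\dim\mathfrak L<\infty$, and Palais' theorem applies. ∎

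Notice that, under the hypotheses of Theorem 1, we have proved that $\delta<\infty$ already implies that (1) is a Lie system.

*Proof of Theorem 2.* Take the chart of Section 3.1 inside the set where $\mathfrak L$ has full rank. Again $\delta<\infty$. By Lemma 5, the germs of symmetries at $i_0$ that are tangent to $\Lambda$ restrict to a finite-dimensional Lie algebra $\mathfrak g$ of germs of vector fields on $\Lambda$.

Choose $Y_1,\dots,Y_q\in\mathfrak L$ spanning a complement of $T_{x_0}\Lambda$, and set $\chi_\theta=e^{\theta_1Y_1}\circ\dots\circ e^{\theta_qY_q}$ for small $\theta$. The formula $x=\chi_\theta(\xi)$, with $\xi\in\Lambda$, defines coordinates $(\theta,\xi)$ near $x_0$. Since $\chi_\theta$ permutes the level sets of $z$, the variable $\theta$ is an invertible function of $z$. By Lemma 4 it is a function of the output, and $\dot\theta=F(\theta,u)$.

Let $Y_j^\theta$ be the image of $Y_j$ under $e^{\theta_1Y_1}\circ\dots\circ e^{\theta_{j-1}Y_{j-1}}$. The chain rule gives
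$$\dot\xi=\chi_\theta^*\Bigl(f_u-\sum_jF_j(\theta,u)\,Y^\theta_j\Bigr)(\xi).$$
For fixed $(\theta,u)$, the field on the right is a symmetry tangent to $\Lambda$, so its restriction belongs to $\mathfrak g$. Expanding it in a basis of $\mathfrak g$, and renaming $\theta$ as $z$, gives (3).

The initial chart could be placed in any non-empty open set. The points with such coordinates therefore form a dense open set. ∎

### 3.5 The obstruction survives noise

Let $x(0)$ have a law $\mu$ with full support. Consider the model
$$y=h(x(0))+v,\qquad dx=f_u(x)\,dt+\varepsilon\sum_jV_j(x)\circ dW_j,$$
where $v$ is centered Gaussian with fixed covariance $R>0$, and $x(0)$, $v$ and the Brownian motions $W_j$ are independent. The finitely many smooth fields $V_j$ are arbitrary, provided there is no explosion.

Let $\mu_y$ be the posterior law of $x(0)$ given by Bayes' formula, and $\nu^\varepsilon(u,y)$ the resulting law of $x(T)$. We write $\operatorname{dist}$ for the Prokhorov distance associated with a Riemannian metric on $\mathcal X$.

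**Theorem 3.** *Let (1) be observable with no measured subsystem.*

*(a) If it is a Lie system, then $\nu^\varepsilon(u,y)\to\gamma(T)_*\mu_y$ as $\varepsilon\to0$, with equality for $\varepsilon=0$.*

*(b) If it is not, then for every $d$ there are $\eta,\varepsilon_0>0$ with the following property. For every $\varepsilon\in[0,\varepsilon_0]$ and every statistic $\zeta$ of dimension $d$, defined for all $y\in\mathbb R^p$, there are $u,u',y$ such that*
$$\zeta(u,y)=\zeta(u',y),\qquad\operatorname{dist}\bigl(\nu^\varepsilon(u,y),\nu^\varepsilon(u',y)\bigr)\ge\eta.$$

The gap $\eta$ does not depend on $\zeta$. No refinement of a filter of dimension $d$ can close it.

*Proof.* As $\varepsilon\to0$, the state $x(T)$ tends in probability to $\Phi^u(x(0))$. The convergence is uniform over initial states in a compact set and over inputs of duration $T$ with a given word. This is the standard Gronwall estimate after localization (Freidlin and Wentzell, 1998, Ch. 2). Since $\mu_y$ is tight, (a) follows.

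In case (b) we have $\delta=\infty$. Take the family of Lemma 2 with $D=p+(p+1)d$. Let $e_0=0$, and let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. The density of $\nu^0(u,e_j)$ with respect to $\nu^0(u,e_0)$ is
$$C_j\exp\bigl\langle R^{-1}e_j,\ h\circ(\Phi^u)^{-1}\bigr\rangle,$$
with $C_j$ independent of $u$. As $\mu$ has full support, these $p+1$ laws determine the continuous map $h\circ(\Phi^u)^{-1}$, and hence every set $S(u,y)$.

It follows that on the compact set $\{s:\ y_s=y_{-s}\}$, the continuous function
$$\max_j\ \operatorname{dist}\bigl(\nu^0(u_s,e_j),\nu^0(u_{-s},e_j)\bigr)$$
is positive. Let $3\eta>0$ be a lower bound. Choose $\varepsilon_0$ so that $\operatorname{dist}(\nu^\varepsilon(u_s,e_j),\nu^0(u_s,e_j))\le\eta$ for all $s$, all $j$ and all $\varepsilon\le\varepsilon_0$. The conclusion follows from the triangle inequality and the Borsuk–Ulam theorem applied to
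$$s\mapsto\bigl(y_s,\zeta(u_s,e_0),\dots,\zeta(u_s,e_p)\bigr)\in\mathbb R^D.\qquad∎$$

## 4. Systems without dual effect

Linear systems have a further property: the control does not influence what a measurement reveals. In the terms of Feldbaum (1960) and Bar-Shalom and Tse (1974), it has no dual effect. We return to the noise-free model and use the open-loop formulation of Barty et al. (2006), for one sample at an arbitrary time.

**Definition 5.** The system is *neutral* if, for each $t>0$, the partition of $\mathcal X$ into level sets of $x(0)\mapsto y(t)$ is the same for all inputs.

### 4.1 Neutrality forces an equivariant output

Let $\mathfrak L_0$ be the Lie algebra generated by the fields $\operatorname{ad}^k_{f_0}(f_u-f_0)$, $k\ge0$. It is an ideal of $\mathfrak L$. For a Lie system, let $G_0$ be the corresponding connected normal subgroup of $\Gamma$.

**Theorem 4.** *Let (1) be observable with no measured subsystem. It is neutral if and only if it is a Lie system and $G_0$ acts on the set $h(\mathcal X)$ so that $h(gx)=g\,h(x)$.*

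*Proof.* Assume neutrality. In Section 3.1, take all $\tau_i<0$ and set $t=-\sum\tau_i$. Then $S_a$ is a level set of $h\circ\Phi^u$ for an input of duration $t$, hence a level set of $h\circ e^{tf_0}$. It is determined by $t$ and by the value of $h\circ e^{tf_0}$ at $(0,\varphi^w(0,a))$. These are $p+1$ continuous functions of $a$.

If $\delta>p+1$, then as in Lemma 2 there is a $(p+2)$-ball of such parameters on which the $S_a$ are distinct. This contradicts the Borsuk–Ulam theorem. So $\delta<\infty$, and (1) is a Lie system.

The elements $g\in\Gamma$ for which $h\circ g$ and $h$ have the same level sets form a closed subgroup. By neutrality it contains
$$e^{sf_0}\circ e^{\tau f_u}\circ e^{-(s+\tau)f_0},\qquad s,\tau\ge0.$$
Differentiate at $\tau=0$, and then repeatedly at $s=0$. This shows that its Lie algebra contains $\mathfrak L_0$. Hence $G_0$ permutes the level sets of $h$, which defines the action on $h(\mathcal X)$.

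Conversely, all the $f_u$ agree modulo the ideal $\mathfrak L_0$. So for an input of duration $t$ we have $\Phi^u=g\circ e^{tf_0}$ with $g\in G_0$. The maps $h\circ\Phi^u$ and $h\circ e^{tf_0}$ then have the same level sets. ∎

### 4.2 A single output

**Theorem 5.** *Let $n\ge2$ and let $dh$ have maximal rank one. Suppose that (1) is observable and neutral, and that $\mathfrak L_0$ spans the tangent space at some point. Near each point of a dense open set, in suitable analytic state and output coordinates, either*
$$\dot\xi=\bigl(A+\alpha(u)I\bigr)\xi+b(u),\qquad y=\xi_1,\tag{9}$$
*with $\alpha(u)$ scalar, or $n=3$, $y=\xi_1$ and*
$$\begin{aligned}\dot\xi_1&=\xi_2+P_u(\xi_1),\\ \dot\xi_2&=\xi_3+P_u'(\xi_1)\,\xi_2,\\ \dot\xi_3&=\frac{3\xi_3^2}{2\xi_2}+\kappa\,\xi_2+P'_u(\xi_1)\,\xi_3+P_u''(\xi_1)\,\xi_2^2,\end{aligned}\tag{10}$$
*where $\kappa$ is constant and each $P_u$ is a polynomial of degree at most two.*

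Both cases occur. The system (9) is clearly neutral. The system (10) is the local form of
$$\dot g=b(u)g+ga,\qquad y=g\cdot0\in\mathbb{RP}^1$$
on $SL(2,\mathbb R)$, where $a$ acts on the line as $(1+\kappa y^2/2)\partial_y$. It is neutral because $y(t)=\gamma(t)\,g(0)\,e^{ta}\cdot0$.

*Proof.* If there were a measured subsystem, all iterated Lie derivatives of $h$ would locally be functions of one variable. This contradicts observability, so Theorem 4 applies.

Work near a generic point, and regard $h$ as scalar. Each $X\in\mathfrak L_0$ projects to a vector field $\rho(X)$ on the output line. The image of $\rho$ is finite-dimensional and transitive. By Lie's classification (Olver, 1995, Ch. 2), in a suitable output coordinate it consists of all polynomial fields of degree at most $0$, at most $1$, or at most $2$.

Let $\mathcal D=\operatorname{ad}_{f_0}$, acting on $\mathfrak L_0$. The identity
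$$Xf_0^{k+1}h=f_0(Xf_0^kh)-(\mathcal DX)f_0^kh\tag{11}$$
shows by induction that all iterated Lie derivatives of $h$ are functions of the $f_0^kh$. Once one term of this sequence is a function of the earlier ones, so are all later terms. By observability, $\xi_k=f_0^{k-1}h$, $1\le k\le n$, are therefore coordinates at generic points. By (11) again, a $\mathcal D$-invariant subspace of $\ker\rho$ annihilates these coordinates, and so is zero.

*Degree at most one.* Write $Xh=\alpha(X)h+\beta(X)$. We claim that $\alpha\circ\mathcal D=0$. If $\alpha\ne0$, then $-\alpha$ is the character of the one-dimensional subquotient $\ker\alpha/\ker\rho$ of the adjoint representation. By the Jordan–Hölder theorem there are finitely many such characters. The automorphisms $e^{t\mathcal D}$ permute them continuously, hence fix them. This proves the claim.

Now (11) gives $Xf_0^kh=\alpha(X)f_0^kh+\text{const}$ for all $k$. So $X$ is the field $\alpha(X)\xi+b_X$. Write $f_0^nh=\psi(\xi)$. Differentiating $X\psi=\alpha(X)\psi+\text{const}$ with respect to $\xi_j$ gives $X\partial_j\psi=0$. Since $\mathfrak L_0$ has full rank, $\psi$ is affine. This is (9).

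*Degree two.* The image of $\rho$ is $\mathfrak{sl}_2$. The radical of $\mathfrak L_0$ is $\mathcal D$-invariant and lies in $\ker\rho$, so it is zero. Thus $\mathfrak L_0$ is semisimple and $\mathcal D$ is inner. The ideal $\ker\rho$ is then $\mathcal D$-invariant, hence zero. It follows that $f_u=Z+X_u$, where $X_u\in\mathfrak L_0\cong\mathfrak{sl}_2$ and $Z$ commutes with $\mathfrak L_0$.

This time set $\xi_k=Z^{k-1}h$. If $Xh=P(h)$, then $X\xi_k=Z^{k-1}P(\xi_1)$. So all iterated Lie derivatives of $h$ are functions of the $\xi_k$, and $\xi_2\not\equiv0$ because $n\ge2$. For $P=1,y,y^2$, the $3\times3$ matrix $(X\xi_k)_{k\le3}$ has determinant $2\xi_2^3$. Hence $\xi_1,\xi_2,\xi_3$ are independent where $\xi_2\ne0$.

Finally, the Schwarzian expression satisfies
$$X\Bigl(\frac{\xi_4}{\xi_2}-\frac{3\xi_3^2}{2\xi_2^2}\Bigr)=P'''(\xi_1)\,\xi_2^2=0\qquad\text{for all }X\in\mathfrak L_0,$$
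so it equals a constant $\kappa$. All the $\xi_k$ are then functions of the first three. Observability gives $n=3$, and the equations are (10). ∎

## 5. Example: a wheeled robot with sonar landmarks

Consider the robot of Bonnabel et al. (2010),
$$\dot x_1=u\cos\theta,\qquad\dot x_2=u\sin\theta,\qquad\dot\theta=uv,$$
which measures its squared distances to three non-collinear landmarks. It is a Lie system on $SE(2)$.

### 5.1 An exact observer

Here the dimension of the observer can be made independent of the number of samples, by an immersion in the sense of Fliess and Kupka (1983). Let $\psi\in\mathbb R^8$ collect the functions
$$1,\quad x_1,\quad x_2,\quad x_1^2+x_2^2,\quad\cos\theta,\quad\sin\theta,\quad x_1\cos\theta+x_2\sin\theta,\quad x_2\cos\theta-x_1\sin\theta.$$
Their span is stable under the dynamics, so $\dot\psi=A(u,v)\psi$. Each range measurement is a linear equation $l^T\psi=0$.

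Start from $Q=0$, integrate $\dot Q=-A^TQ-QA$, and add $ll^T$ to $Q$ at each measurement. Then $\psi^TQ\psi$ is the sum of the squared past residuals, and its zero set is the set of possible states.

### 5.2 An unknown steering offset

Now replace the last equation by $\dot\theta=u(v+\beta)$, with $\dot\beta=0$ and $\beta$ unknown. The algebra $\mathfrak L$ is generated by $\partial_\theta$ and
$$Y=\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}+\beta\,\partial_\theta.$$

The output determines the position, and the first two derivatives of the position along $Y$ determine $\theta$ and $\beta$. So the system is observable. If $z$ depends only on the position and $Yz$ does not depend on $\theta$, then $dz=0$. So there is no measured subsystem.

With $Y'=[\partial_\theta,Y]$, we find
$$\operatorname{ad}_Y^{2k}Y'=(-\beta^2)^k\,Y',$$
so $\dim\mathfrak L=\infty$. By Theorems 1 and 3, no continuous finite-dimensional observer is exact, and none of fixed dimension becomes uniformly exact as the process noise vanishes. This holds whatever group or auxiliary states are used in the design.

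## 6. Fully-actuated mechanical systems on Lie groups

Let $G$ be a connected Lie group, and let the kinetic energy be given by a positive definite inner product on its Lie algebra $\mathfrak g$. With no external force other than the control, the Euler–Poincaré equations are
$$\dot x=x\xi,\qquad\dot\xi=A(\xi)+u,\qquad A(\xi)=\operatorname{ad}_\xi^T\xi,\qquad u\in\mathfrak g.\tag{12}$$

Bonnabel et al. (2010) assume that the velocity $\xi$ is measured. Then (12) is a cascade of the form (3), so it separates exactly for every group and every inertia. Maithripala, Dayawansa and Berg (2005) measure the position instead, and prove a stability result. For exact separation the two problems have very different answers.

**Theorem 6.** *Let $y=h(x)$ be an analytic function of the position that makes (12) observable. There is an exact statistic of finite dimension if and only if $G$ is abelian.*

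*Proof.* If $z$ depends only on $x$, then $\dot z=dz(x\xi)$ depends on $\xi$ unless $dz=0$. So there is no measured subsystem, and by Theorem 1 we must decide when $\dim\mathfrak L<\infty$. If $G$ is abelian, (12) is a double integrator and this holds.

Conversely, let $\dim\mathfrak L=N<\infty$. For $v\in\mathfrak g$, let $\partial_v\in\mathfrak L$ be the constant field $\dot\xi=v$. Under the dilations of $\xi$, the field $\operatorname{ad}_{f_0}^k\partial_v$ is homogeneous of degree $k-1$. Non-zero fields of different degrees are independent, so
$$\operatorname{ad}_{f_0}^N\partial_v=0.\tag{13}$$
Let $\phi_t$ be the flow of $A$ on $\mathfrak g$; it preserves $|\xi|$. Projecting (13) to $\mathfrak g$ shows that $(D\phi_t(\xi))^{-1}$ is polynomial in $t$.

Define $H\in\mathfrak g$ by $\langle H,\xi\rangle=\operatorname{tr}\operatorname{ad}_\xi$. A direct computation gives $\operatorname{div}A(\xi)=\langle H,\xi\rangle$. Also
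$$\langle A(H),v\rangle=\langle H,[H,v]\rangle=\operatorname{tr}\operatorname{ad}_{[H,v]}=0,$$
so $H$ is an equilibrium. Hence $\det(D\phi_t(H))^{-1}=e^{-t|H|^2}$. As this is a polynomial, $H=0$.

Thus $\det D\phi_t\equiv1$, and $D\phi_t(\xi)$ is itself polynomial in $t$. So is $\frac{d}{dt}\phi_t(\xi)=D\phi_t(\xi)A(\xi)$. The trajectory $\phi_t(\xi)$ is then polynomial and bounded, hence constant. Therefore $A=0$, which means that every $\operatorname{ad}_\xi$ is skew-symmetric.

With $A=0$ we have $\operatorname{ad}_{f_0}^{k+1}\partial_v=-x\,(\operatorname{ad}_\xi^kv)$. By (13), every $\operatorname{ad}_\xi$ is nilpotent. A nilpotent skew-symmetric operator is zero, so $G$ is abelian. ∎

## 7. Conclusion

For complete, analytic, observable systems with sampled outputs and no measured subsystem, exact finite-dimensional separation after one sample is equivalent to a Lie group structure. It then holds for any fixed number of samples. For accessible systems with a measured subsystem, the cascade (3) is necessary near generic points, and it is sufficient when it holds globally.

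With process noise we proved an obstruction at small intensities, while the positive result is only asymptotic. We have not determined which Lie systems admit an exact observer whose dimension is independent of the number of samples, as the robot of Section 5.1 does.
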